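# The Remainder in Sanov's Theorem for Moment Inequality Models: Simulation Bias, Sharp Orders, and an Airy Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information projection is tied to samples in two ways. Its value approximates the exponent of the probability that a sample satisfies the constraints, and it is computed by sample average approximation. We prove that the errors of these two approximations control each other, for any number of bounded moment inequalities that some sample satisfies strictly. At sample size $n$, the remainder in Sanov's theorem is at least of the order of $n$ times the simulation bias at a comparable size, and at most of the order of $\log n$ plus the cumulative bias. No compactness, smoothness or Glivenko–Cantelli condition is imposed. Consequently, the Sanov property holds exactly when the simulation is consistent, and every polynomial order of the remainder is determined by the bias. For stochastic dominance constraints we obtain the orders $n^{1/3}$ on the line, $n^{1/2}(\log n)^{3/4}$ in the plane, and $n^{1-1/d}$ in dimension $d\ge3$. On the line we also find the exact constant, which involves the first zero of the Airy function.

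*Subject classification:* (i) Probability: relative entropy and large deviations; (ii) Programming: infinite-dimensional stochastic programs.

## 1 Introduction

Relative entropy minimization is usually justified by a statement about samples. The minimal value is the exponential rate at which samples from the reference distribution satisfy the constraints, and the minimizer describes those samples. The problem is usually solved with samples as well, by replacing the reference distribution with Monte Carlo draws. Both approximations are well understood under finitely many constraints. This paper studies their accuracy under infinitely many.

Formally, let $Q$ be a probability distribution on $(\Omega,\mathcal F)$ and let $\{f_\gamma:\gamma\in\Gamma\}$ be moment functions. Let $\mathcal M$ be the set of $Q$-densities $p$ with $\int f_\gamma p\,dQ\le0$ for all $\gamma$. Let $\mathcal D$ be the set of finite sums $-\sum\lambda_\gamma f_\gamma$ with $\lambda_\gamma\ge0$. The $I$-projection problem and its dual are
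$$
I=\min_{p\in\mathcal M}\int p\log p\,dQ,\qquad e^{-I}=\inf_{y\in\mathcal D}\int e^y\,dQ .
$$
Draw $X_1,\dots,X_n$ independently from $Q$, and let $A_n$ be the event that $\sum_i f_\gamma(X_i)\le0$ for all $\gamma$. The *Sanov remainder* $\Delta_n$ is defined by
$$
Q^n(A_n)=e^{-nI-\Delta_n}.
$$
The sample average approximation (SAA) of the dual, and its bias, are
$$
V_n=\inf_{y\in\mathcal D}\frac1n\sum_{i=1}^n e^{y(X_i)},\qquad \beta_n=e^{-I}-\mathbb EV_n .
$$
Tabri (2021) studies this model, discusses the Sanov property $\Delta_n=o(n)$, and computes the projection by SAA, leaving the analysis of that step open.

Csiszár (1984) proved that $\Delta_n\ge0$, and that $\Delta_n=o(n)$ under an interior condition. In finite dimension the remainder is $O(\log n)$ (Bahadur and Ranga Rao 1960, Ney 1983). In Banach spaces, logarithmic bounds are known for smooth sets such as Hilbert balls. The general upper estimates there have the size of the fluctuations of the sum, which is $\sqrt n$ under a central limit theorem (Einmahl and Kuelbs 1996, Dembo and Kuelbs 1998, Kuelbs 2000). Cattiaux and Gozlan (2007) give finite-sample bounds for enlarged constraint sets. Balsubramani (2020) expresses the probability through the unknown conditional law of the sample. Chaintron, Conforti and Reygner (2024) establish the Gibbs principle under infinitely many constraints. These results do not identify the order of $\Delta_n$ for a general model.

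Our main result is that
$$
\frac{n\,\beta_{Kn}}{C}-1\;\le\;\Delta_n\;\le\;C\sum_{j=1}^n\Big(\beta_j+\frac1j\Big),\tag{1.1}
$$
with constants $C$ and $K$ that do not depend on the number or the complexity of the inequalities. Thus the second-order term of an exponentially small probability can be read from the behavior of a convex program on typical samples. We also show that

1. the Sanov property is equivalent to consistency of the SAA;
2. for $0\le a<1$, the remainder has order $n^{1-a}$ if and only if the bias has order $n^{-a}$;
3. under first-order stochastic dominance, $n^{-1/3}\Delta_n$ converges to an explicit constant.

The upper bound in (1.1) is the harder one. The classical change of measure draws the whole sample from one tilted law and pays for all of its fluctuations. We draw batches of geometrically decreasing size, and tilt each batch to cancel the violations left by the earlier ones.

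Section 2 gives an illustration and Section 3 fixes the setup. Section 4 contains the main results and their proofs. Section 5 discusses their scope, and Section 6 solves a random interval example. Technical lemmas are in the appendices.

## 2 Illustrative Example: A Defective Process That Passes Inspection

Suppose that a process passes inspection when the empirical distribution function of $n$ lifetimes lies below a benchmark $G$ on a given range. If the true distribution $Q$ violates the benchmark, then $Q^n(A_n)$ is the probability that the defect is missed. An analyst who computes the $I$-projection would report $e^{-nI}$.

When finitely many thresholds are checked, this report is off by a power of $n$. A heuristic shows why a continuum of binding thresholds is different. Keeping the cumulative counts within distance $h$ of $nG$ costs about $n/h^2$ in log-probability. Staying at distance $h$ costs about $h$, because the inequalities have positive multipliers. The best compromise costs $n^{1/3}$. Theorem 3 proves this, and Theorem 2 converts it into a simulation bias of order $n^{-2/3}$.

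## 3 Setup and Preliminaries

Write $T_n=\sup_\gamma\sum_{i\le n}f_\gamma(X_i)$, so that $A_n=\{T_n\le0\}$.

**Assumption 1.** (i) $\Gamma$ is countable and $|f_\gamma|\le1$ for all $\gamma$. (ii) There are an integer $k\ge1$ and $s,q\in(0,1]$ with $Q^k(T_k\le-ks)\ge q$.

Part (i) also covers uncountable families in which each function is a pointwise limit of a sequence from a fixed countable subfamily. Passing to that subfamily changes none of $\mathcal M$, $A_n$ and $V_n$.

We write $D(\cdot\|\cdot)$ for relative entropy and $Pg=\int g\,dP$. The notation $a_n\asymp b_n$ means that the ratio is eventually bounded above and away from zero. We use three standard facts.

**(F1)** For $H\ge0$, $-\log\int e^{-H}d\nu=\min_\mu\{\int H\,d\mu+D(\mu\|\nu)\}$. The minimum is attained at $d\mu\propto e^{-H}d\nu$.

**(F2)** For i.i.d. variables, $n^{-1}\mathbb E\sup_g\sum_{i\le n}g(X_i)$ is nonincreasing in $n$, because a sample mean is the average of its leave-one-out means. In particular $\beta_n\ge0$ is nonincreasing (Mak, Morton and Wood 1999).

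**(F3)** A Poisson process $\Pi$ with finite intensity $\nu$ satisfies Mecke's formula
$$
\mathbb E\sum_{x\in\Pi}H(x,\Pi-\delta_x)=\int\mathbb EH(x,\Pi)\,d\nu(x).
$$
Coloring its points independently produces independent Poisson processes (Last and Penrose 2017). The relative entropy of the process with intensity $\rho\,d\nu$ with respect to $\Pi$ is $\int(\rho\log\rho-\rho+1)\,d\nu\le\int(\rho-1)^2d\nu$.

## 4 Main Results

The first result concerns an arbitrary bounded empirical process. Let $P$ be a probability distribution and let $b\ge1$. Let $\mathcal G$ be the convex hull of a countable set of measurable functions that are bounded by $b$ in absolute value and include $0$. For $X_i$ drawn independently from $P$, put
$$
S_n=\sup_{g\in\mathcal G}\sum_{i=1}^ng(X_i),\qquad r_n=\frac1n\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\big(g(X_i)-g(X_i)^2\big).\tag{4.1}
$$
Both are nonnegative, and $r_n$ is nonincreasing by (F2).

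**Theorem 1 (Lower tails of suprema).** *There is a constant $C$, depending only on $b$, such that for all $n\ge1$,*
$$
\frac{n\,r_{2n}}{3b}\le-\log\mathbb Ee^{-S_n}\le C\sum_{j=1}^n\Big(r_j+\frac1j\Big).
$$

*Proof.* **Part 1: the lower bound.** Let $\tau=1/(3b)$ and $d\mu\propto e^{-\tau S_n}dP^n$. Since $S_n\ge0$ and $\tau\le1/2$, (F1) gives
$$
-\log\mathbb Ee^{-S_n}\ge-\log\mathbb Ee^{-\tau S_n}\ge\tau\big(\mathbb E_\mu S_n+2D(\mu\|P^n)\big).\tag{4.2}
$$
Let $p_i$ be the $P$-density of the $i$th coordinate under $\mu$, given the earlier coordinates. Changing one coordinate changes $S_n$ by at most $2b$. Hence $\sup p_i\le e^{2/3}\inf p_i$, so that $p_i\le2$ and $\sup p_i-\inf p_i\le1$.

Take a pool $\mathcal X=(X_i,X_i')_{i\le n}$ of $2n$ independent draws from $P$. Construct $Z_1,\dots,Z_n$ in order, using independent randomization. With $p_i$ conditioned on $Z_1,\dots,Z_{i-1}$, let $d_i=p_i(X_i)-p_i(X_i')$. Set $Z_i=X_i$ with probability $(1+d_i)/2$, and $Z_i=X_i'$ otherwise. Given the earlier steps, the density of $Z_i$ at $z$ is
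$$
\int\big(1+p_i(z)-p_i(x)\big)\,dP(x)=p_i(z).
$$
Thus $Z$ has law $\mu$.

Let $\bar d_i=\mathbb E[d_i\mid\mathcal X]$. For every $g\in\mathcal G$, the inequality $|\bar d_i g|\le g^2+\bar d_i^2/4$ gives
$$
\begin{aligned}
\mathbb E[S_n(Z)\mid\mathcal X]&\ge\frac12\sum_i\big[(1+\bar d_i)g(X_i)+(1-\bar d_i)g(X_i')\big]\\
&\ge\frac12\sum_i\big[(g-g^2)(X_i)+(g-g^2)(X_i')\big]-\frac14\sum_i\bar d_i^2 .
\end{aligned}
$$
Moreover, $\mathbb E\bar d_i^2\le\mathbb Ed_i^2=2\,\mathbb EP(p_i-1)^2$. On $[0,2]$ we have $(t-1)^2\le4(t\log t-t+1)$, so the chain rule yields $\sum_i\mathbb E\bar d_i^2\le8D(\mu\|P^n)$. Taking the supremum over $g$ and then expectations,
$$
\mathbb E_\mu S_n\ge n\,r_{2n}-2D(\mu\|P^n).
$$
With (4.2), this proves the lower bound.

**Part 2: the upper bound.** We may assume that $\mathcal G$ has finitely many generators, including $0$. Indeed, the suprema over such subclasses increase to $S_n$, and their values of $r_j$ are no larger.

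*Step 1: Poissonization.* Let $\Theta=\mathcal G\times[-b,b]$, a compact convex set of finite dimension. For $u=(g,a)\in\Theta$ write $u(x)=g(x)+a$ and $a(u)=a$, so that $|u(x)|\le2b$. All suprema below are over $\Theta$. Let $\Pi_t$ denote a Poisson process with intensity $tP$, and put $\kappa=1/(16b)$ and $\eta=\kappa/7$. For a linear functional $\ell$ of $u$, define
$$
\begin{aligned}
\Phi_t(\ell)&=-\log\mathbb E\exp\Big(-\sup\Big\{\ell(u)+\sum_{\Pi_t}u-t\,a(u)\Big\}\Big),\\
\Psi_m(\ell)&=\mathbb E\sup\Big\{\ell(u)+\sum_{\Pi_{m/4}}(2u-4\kappa u^2)-\frac m2a(u)\Big\},\\
R(t)&=\mathbb E\sup\Big\{\sum_{\Pi_t}(u-\eta u^2)-t\,a(u)\Big\}.
\end{aligned}
$$
Realize $\Pi_n$ as $X_1,\dots,X_N$ with $N$ Poisson. The supremum in $\Phi_n(0)$ is then $S_N+b|N-n|$, which is at least $S_n$. Therefore
$$
-\log\mathbb Ee^{-S_n}\le\Phi_n(0).\tag{4.3}
$$
Set $e_m=\sup_\ell\{\Phi_{4m}(\ell)-\Psi_m(\ell)\}$. Jensen's inequality gives $\Phi_{4m}(\ell)\le\sup\ell+Cm$ and $\Psi_m(\ell)\ge\sup\ell-Cm$, so $e_m\le Cm$. The next two steps prove the recursion
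$$
e_m\le e_{m/2}+14R(m/8).\tag{4.4}
$$

*Step 2: a nonrandom tilt.* Fix $\ell$ and $m$. We claim that there is a nonrandom measurable function $h$, with $|h|\le2b$, such that for $\Pi=\Pi_m$,
$$
\mathbb E\sup\Big\{\ell(u)+\sum_{\Pi}\Big[\Big(\frac12-2\kappa h\Big)u-\frac\kappa4u^2\Big]-\frac m2a(u)\Big\}\le\Psi_m(\ell)-\kappa m\,Ph^2 .\tag{4.5}
$$
Color the points of $\Pi$ uniformly with four colors, obtaining independent copies $\Pi^1,\dots,\Pi^4$ of $\Pi_{m/4}$. Let $\hat u$ maximize the concave objective in $\Psi_m(\ell)$ for the sample $\Pi^1$, and let $M$ be the maximum. By strict concavity, the values of $\hat u$ at the points of $\Pi^1$ are unique. They depend continuously on the values of the generators at those points, so they are measurable. Write them as $\hat u(x)=w(x,\Pi^1-\delta_x)$, and define
$$
h(x)=\mathbb Ew(x,\Pi^1),\qquad\sigma^2=\int\operatorname{Var}w(x,\Pi^1)\,dP(x),\qquad\bar w(x,\Pi)=\mathbb E[w(x,\Pi^1)\mid\Pi].
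$$

The first-order condition for $\hat u$ says that, for all $u\in\Theta$,
$$
\ell(u)+\sum_{\Pi^1}(2-8\kappa\hat u)u-\frac m2a(u)\le M-4\kappa\sum_{\Pi^1}\hat u^2 .
$$
By Mecke's formula, the right side has mean $\Psi_m(\ell)-\kappa m(Ph^2+\sigma^2)$. Average the inequality over the coloring, with $\Pi$ fixed. Writing $\bar w_x=\bar w(x,\Pi-\delta_x)$, we obtain
$$
\mathbb E\sup\Big\{\ell(u)+\sum_{x\in\Pi}\Big(\frac12-2\kappa\bar w_x\Big)u(x)-\frac m2a(u)\Big\}\le\Psi_m(\ell)-\kappa m(Ph^2+\sigma^2).\tag{4.6}
$$

By symmetry of the colors, $\bar w(x,\Pi)$ is also the conditional mean of $\frac14\sum_{j=1}^4w(x,\Pi^j)$, an average of four independent variables. Its variance is therefore at most $\frac14\operatorname{Var}w(x,\Pi^1)$. Mecke's formula gives
$$
\mathbb E\sum_{x\in\Pi}(\bar w_x-h(x))^2\le m\sigma^2/4.
$$
Finally, $2\kappa(\bar w_x-h)u\le4\kappa(\bar w_x-h)^2+\kappa u^2/4$. So the left side of (4.5) exceeds that of (4.6) by at most $\kappa m\sigma^2$, which proves the claim.

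*Step 3: one batch.* Let $\Pi'$ be an independent Poisson process with intensity $m(1-2\kappa h)P$. By (F3), the relative entropy of $\Pi+\Pi'$ with respect to $\Pi_{2m}$ is at most $2m\kappa^2Ph^2\le\kappa mPh^2$. Put
$$
\ell'(u)=\ell(u)+\sum_{\Pi+\Pi'}u-2m\,a(u).
$$
Split $\Pi_{4m}$ into two independent halves and apply (F1) to the first half. This gives
$$
\Phi_{4m}(\ell)\le\kappa mPh^2+\mathbb E\Phi_{2m}(\ell')\le\kappa mPh^2+\mathbb E\Psi_{m/2}(\ell')+e_{m/2}.\tag{4.7}
$$
Let $\Pi''$ be the independent copy of $\Pi_{m/8}$ that appears in $\Psi_{m/2}(\ell')$. The objective there is the objective in (4.5) plus
$$
\mathcal R(u)=\sum_{\Pi}\Big[\Big(\frac12+2\kappa h\Big)u+\frac\kappa4u^2\Big]+\sum_{\Pi'}u+\sum_{\Pi''}(2u-4\kappa u^2)-\frac{7m}4a(u).
$$
Since $2b\kappa=1/8$, each of the three summands is a nondecreasing function of $u(x)\in[-2b,2b]$. Each of the three intensities is at least $(m/8)P$. When the summands are weighted by their intensities, $h$ cancels:
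$$
m\Big[\Big(\frac12+2\kappa h\Big)u+\frac\kappa4u^2\Big]+m(1-2\kappa h)u+\frac m8(2u-4\kappa u^2)=\frac m8\cdot14\,(u-\eta u^2).
$$
Lemma A.2 now gives $\mathbb E\sup\mathcal R\le14R(m/8)$. Combining this with (4.5) and (4.7) proves (4.4).

*Step 4: summation.* We claim that for all $t>0$,
$$
R(t)\le C\big(1+t\,r_{\lceil t/2\rceil}\big).\tag{4.8}
$$
Let $N$ be the number of points of $\Pi_t$. The supremum in $R(t)$ is at most $2bN+bt$, so the event $N\notin[t/2,2t]$ contributes a bounded amount. Off that event, let $\bar g$ be the sample mean of $g$. The objective equals
$$
(N-t)(\bar g+a)-\eta N(\bar g+a)^2+\Big(\frac tN+\eta\bar g\Big)\sum g-\eta\sum g^2 .
$$
The first two terms total at most $(N-t)^2/(2\eta t)$, which has mean $1/(2\eta)$. The coefficient $t/N+\eta\bar g$ lies in $[0,3]$. Hence the last two terms total at most
$$
\sup_{g\in\mathcal G}\sum(3g-\eta g^2)\le\frac9\eta\sup_{g\in\mathcal G}\sum(g-g^2),
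$$
where we used $\eta g/3\in\mathcal G$. Given $N$, the last supremum has mean $Nr_N\le2t\,r_{\lceil t/2\rceil}$. This proves (4.8).

Iterate (4.4) from $m=n/4$ until $m\le1$, and note that $\Psi_{n/4}(0)\le2R(n/16)$. Then $\Phi_n(0)\le C+14\sum R(t)$, where $t$ runs over at most $1+\log_2n$ distinct numbers of the form $n2^{-j}$. We have
$$
t\,r_{\lceil t/2\rceil}\le4\int_{t/4}^{t/2}r_{\lceil x\rceil}\,dx,
$$
and these intervals do not overlap. Thus (4.3) and (4.8) give the upper bound. ∎

**Remark 4.1.** The quantity $r_n$ is a one-sided relative of the offset complexity of Liang, Rakhlin and Sridharan (2015). Part 1 adapts the sequential coupling of Marton (1996). Part 2 borrows periodic re-solving from revenue management (Jasin 2014) and a simulated future sample from online learning (Rakhlin, Shamir and Sridharan 2012). The variance reduction in Step 2 is a form of the maximal correlation bound of Dembo, Kagan and Shepp (2001).

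We now return to the moment inequalities. Under Assumption 1, let $L=1+s^{-1}\log(2/q)$; any larger value would also serve. Let $\mathcal D_L$ consist of the elements of $\mathcal D$ with $\sum\lambda_\gamma\le L$.

By Lemma A.1, the $I$-projection $P$ has density $p_Q=e^{y_0+I}$, where $y_0$ is an almost sure limit of elements of $\mathcal D_{L-1}$. After a null set is discarded, the limit holds everywhere. We apply (4.1) to this $P$ and to
$$
\mathcal G=\operatorname{co}\big(\{0,y_0\}\cup\{y_0+Lf_\gamma:\gamma\in\Gamma\}\big),\qquad b=2L.\tag{4.9}
$$
The class $\mathcal G$ contains $y_0-\mathcal D_L$ and lies in its pointwise closure. Also, $Pg\le0$ on $\mathcal G$.

**Theorem 2 (Sanov remainder and simulation bias).** *Suppose that Assumption 1 holds. There are a constant $C$ and an integer $K$, depending only on $(k,s,q)$, such that for all $n\ge2k/s$,*
$$
\frac{n\,\beta_{Kn}}C-1\le\Delta_n\le C\sum_{j=1}^n\Big(\beta_j+\frac1j\Big).
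$$
*The same bounds hold with $r$ in place of $\beta$.*

*Proof.* **Part 1: the bounds in terms of $r$.** For the class (4.9), $S_n=\sum_iy_0(X_i)+LT_n^+$. Since $y_0$ is a limit of elements of $\mathcal D_{L-1}$, we have $\sum_iy_0(X_i)\ge-(L-1)T_n^+$. Hence $S_n\ge T_n^+$. A change of measure gives, for $t\ge0$,
$$
Q^n(T_n\le t)=e^{-nI}\,\mathbb E_P\big[e^{-\sum_iy_0(X_i)};\,T_n\le t\big].\tag{4.10}
$$
At $t=0$ this yields $e^{-\Delta_n}\le\mathbb E_Pe^{-S_n}$. By Theorem 1, $\Delta_n\ge nr_{2n}/(3b)$.

For the other direction, let $B$ be the upper bound of Theorem 1 at size $n$, and let $t=B+1$. For every $n'\le n$, (4.10) and $S_{n'}\ge T_{n'}^+$ give
$$
Q^{n'}(T_{n'}\le t)\ge e^{-n'I}\big(\mathbb E_Pe^{-S_{n'}}-e^{-t}\big)\ge\tfrac12e^{-nI-B}.
$$
The remaining violation is removed by appending strictly feasible blocks. For any $l$, cutting $l$ draws into blocks of length $k$ shows that
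$$
Q^l(T_l\le2k-sl)\ge q^l.\tag{4.11}
$$
Take $l=\lceil(t+2k)/s\rceil$. If $l\le n$, concatenating $n-l$ draws with $l$ draws gives $\Delta_n\le B+\log2+l\log(1/q)$. If $l>n$, then (4.11) at size $n\ge2k/s$ gives $\Delta_n\le n\log(1/q)\le l\log(1/q)$. In both cases $\Delta_n\le C(B+1)$.

**Part 2: comparison of $r$ with $\beta$.** Outside an event of probability at most $Ce^{-n/C}$, at least $qn/(2k)$ of the consecutive blocks of the sample satisfy $T_k\le-ks$. Let $y\in\mathcal D$ have total weight $\alpha$. Jensen's inequality within those blocks then gives $n^{-1}\sum_ie^{y(X_i)}\ge(q/2)e^{s\alpha}$, which exceeds $1$ when $\alpha>L$. So the infimum in $V_n$ may be restricted to $\mathcal D_L$. Both infima always lie in $[0,1]$, and therefore
$$
0\le\beta_n-e^{-I}\frac{\varphi(n)}n\le Ce^{-n/C},\qquad\varphi(n)=\mathbb E_Q\sup_{g\in\mathcal G}\sum_{i=1}^np_Q(X_i)\big(1-e^{-g(X_i)}\big).\tag{4.12}
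$$

Let $\psi(n)=nr_n$ and $\theta=e^{-b}/2$. For $|g|\le b$, Taylor's formula gives
$$
\theta(1-e^{-g})\le\theta g-(\theta g)^2,\qquad\theta(g-g^2)\le1-e^{-\theta g}.
$$
Since $\theta\mathcal G\subset\mathcal G$, the functions $1-e^{-g}$ and $g-g^2$ may be exchanged inside our suprema at the price of a constant factor.

It remains to exchange the sampling distributions. Let $\Lambda=\lceil e^{2L}\rceil$, so that $1/\Lambda\le p_Q\le\Lambda$. Thin a Poisson process of intensity $\Lambda tQ$ to intensity $tP$, and multiply each retained term by $\Lambda/p_Q$. This preserves conditional means, so by Jensen's inequality it can only increase an expected supremum. The same argument applies with $P$ and $Q$ exchanged. With $N_t$ Poisson of mean $t$, we conclude that
$$
\mathbb E\varphi(N_{\Lambda t})\le C\,\mathbb E\psi(N_t),\qquad\mathbb E\psi(N_{\Lambda t})\le C\,\mathbb E\varphi(N_t).
$$
Take $t=2n$ and use (F2), Lemma A.3 and (4.12). The result is
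$$
\beta_{2\Lambda n}\le C(r_n+1/n),\qquad r_{2\Lambda n}\le C(\beta_n+1/n).
$$
Both sequences are bounded and nonincreasing. Part 1 therefore gives the theorem with $K=4\Lambda$. ∎

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\rho_n>0$ be regularly varying with index in $(-1,0]$. Then $\Delta_n=O(n\rho_n)$ if and only if $\beta_n=O(\rho_n)$. The same equivalence holds for $o(\cdot)$ and for $\asymp$, and with $r_n$ in place of $\beta_n$.*

*Proof.* By Karamata's theorem, $\sum_{j\le n}\rho_j\asymp n\rho_n$, and $\log n=o(n\rho_n)$. Theorem 2 and monotonicity then give every implication except the lower bound on $\beta_n$ when $\Delta_n\asymp n\rho_n$.

In that case $\beta_j=O(\rho_j)$. For any fixed integer $J$ and large $n$,
$$
Jn\rho_{Jn}\le C\Delta_{Jn}\le C'\big(n\rho_n+Jn\beta_n\big),
$$
with $C'$ independent of $J$. If the index is $-a$, then $J\rho_{Jn}/\rho_n\to J^{1-a}$. Choosing $J$ with $J^{1-a}>2C'$ gives $\beta_n\ge\rho_n/J$ for large $n$. The argument for $r_n$ is identical. ∎

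Theorem 2 determines orders. For first-order stochastic dominance we can also determine the constant. A reference distribution with a continuous, strictly increasing distribution function reduces to the uniform one by the quantile transformation. Let $a_1=-2.3381\ldots$ be the largest zero of the Airy function, and put $\mathfrak a=2^{-1/3}|a_1|=1.8557\ldots$.

**Theorem 3 (Exact remainder under stochastic dominance).** *Let $Q$ be uniform on $[0,1]$ and let $0<\bar\gamma<1$. Let $G:[0,\bar\gamma]\to[0,1]$ be continuous and nondecreasing, with $G(\gamma)\ge c\gamma$ for some $c\in(0,1]$. Let $f_\gamma(\omega)=1[\omega\le\gamma]-G(\gamma)$ for $\gamma\in[0,\bar\gamma]$. Let $F$ be the greatest convex function on $[0,1]$ with $F(0)=0$, $F(1)=1$ and $F\le G$ on $[0,\bar\gamma]$. Then $p_Q=F'$, and*
$$
\lim_{n\to\infty}\frac{\Delta_n}{n^{1/3}}=\mathfrak a\int_0^1\frac{F''(\gamma)^{2/3}}{F'(\gamma)^{1/3}}\,d\gamma ,
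$$
*where $F''$ is the almost everywhere derivative of $F'$.*

*Proof.* **Part 1: reduction to blocks.** The function $F$ lies above the polygon through $(0,0)$, $(\bar\gamma,c\bar\gamma)$ and $(1,1)$. Hence $c\le F'\le1/(1-\bar\gamma)$. By maximality, $F$ is locally affine off the contact set $\{\gamma\le\bar\gamma:F(\gamma)=G(\gamma)\}$. Thus $\xi=d\log F'$ is a finite measure carried by that set.

The function $y_0=-\int f_\gamma\,d\xi(\gamma)$ equals $\log F'$ up to an additive constant, almost everywhere. Its mean is zero under $F'$ and nonnegative under every $p\in\mathcal M$. Gibbs' inequality shows that $p_Q=F'=e^{y_0+I}$.

Under $P$, the variables $F(X_i)$ are uniform. Let $M(v)=nv-\#\{i:F(X_i)\le v\}$, let $\zeta$ be the image of $\xi$ under $F$, and let $\bar v=F(\bar\gamma)<1$. Then
$$
e^{-\Delta_n}=\mathbb E_P\big[e^{-\int M\,d\zeta};A_n\big],\qquad\{M\ge0\text{ on }[0,\bar v]\}\subset A_n\subset\{M\ge0\ \ \zeta\text{-a.e.}\}.\tag{4.13}
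$$
Since $F$ is bi-Lipschitz, the absolutely continuous part of $\zeta$ has a density $\lambda$ with $\lambda\circ F=F''/(F')^2$. The claimed limit is therefore $\mathfrak a\int\lambda^{2/3}dv$.

The process $M$ has the law of $\tilde M(v)=nv-N(v)$ conditioned on $\tilde M(1)=0$, where $N$ is a Poisson process of rate $n$. The conditioning event has probability of order $n^{-1/2}$.

Fix $\epsilon>0$ and an integer $T\ge1$. Starting at $v_0=\epsilon n^{-2/3}$, lay down consecutive half-open intervals $J_j$ of length $Tn^{-1/3}$ until $\bar v$ is covered. On each, rescale time by $n^{1/3}$ and space by $n^{-1/3}$. The increment of $\tilde M$ becomes a process $W_n$ on $[0,T]$. The measure $n^{1/3}\zeta|_{J_j}$ becomes a measure $\zeta_j$ on $[0,T]$.

Let $j(v)$ index the interval that contains $v$. By Lebesgue's differentiation theorem,
$$
\zeta_{j(v)}\to\lambda(v)\,dt\quad\text{in total variation, for almost every }v\in(0,\bar v).\tag{4.14}
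$$
In computing expectations for a single block, we may assume that $W_n$ converges uniformly, almost surely, to a Brownian motion $W$. This follows from the theorems of Donsker and Skorokhod. Let $K_T^\lambda$ be the semigroup of Lemma A.4.

**Part 2: the lower bound on $\Delta_n$.** Define
$$
\overline\pi_j=\sup_{x\in\mathbb R}\mathbb E\big[e^{-\int(x+W_n)d\zeta_j};\ x+W_n\ge0\ \ \zeta_j\text{-a.e.}\big]\le1.
$$
By (4.13) and the Markov property, $e^{-\Delta_n}\le C\sqrt n\prod_j\overline\pi_j$.

At a point where (4.14) holds, we claim that
$$
\limsup_n\overline\pi_{j(v)}\le\sup_xK_T^{\lambda(v)}1(x).
$$
If $\lambda(v)=0$, the right side is $1$. Otherwise take nearly optimal $x_n$ and pass to a subsequence with limit $x\in[-\infty,\infty]$. The integrand tends to zero if $x$ is infinite. It also tends to zero if $x+W$ is negative somewhere, since then $x_n+W_n<0$ on an interval that eventually has positive $\zeta_{j(v)}$-mass. The reverse Fatou lemma proves the claim.

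Now $n^{-1/3}\sum_j(-\log\overline\pi_j)$ is the integral of the nonnegative step function $-T^{-1}\log\overline\pi_{j(v)}$. Apply Fatou's lemma as $n\to\infty$, and again as $T\to\infty$. Lemma A.4 gives $\liminf n^{-1/3}\Delta_n\ge\mathfrak a\int\lambda^{2/3}dv$.

**Part 3: the upper bound on $\Delta_n$.** Let $H=[\epsilon,2\epsilon]$, write $|\zeta|$ for the total mass of $\zeta$, and define
$$
\underline\pi_j=\inf_{x\in H}\mathbb E\big[e^{-\int(x+W_n)d\zeta_j};\ x+W_n>0\text{ on }[0,T],\ x+W_n(T)\in H\big].
$$
Require first that $N(v_0)=0$. This has probability $e^{-\epsilon n^{1/3}}$ and starts the first block at height $\epsilon$. After the last block, the event $\tilde M(1)=0$ asks a Poisson variable with mean of order $n$ to take a given value within $O(n^{1/3})$ of that mean. Its probability is of order $n^{-1/2}$. Hence (4.13) gives
$$
n^{-1/3}\Delta_n\le\epsilon(1+|\zeta|)+\int\phi_n\,dv+o(1),\qquad\phi_n(v)=-T^{-1}\log\underline\pi_{j(v)}.
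$$
By (4.14) and Fatou's lemma, for almost every $v$,
$$
\limsup_n\phi_n(v)\le\phi^T(v):=-T^{-1}\log\inf_{x\in H}K_T^{\lambda(v)}1_H(x).
$$

To control the remaining blocks, confine the path to $(0,3\epsilon)$. For large $n$ this gives
$$
\phi_n(v)\le C_\epsilon+3\epsilon\frac{\zeta(J_{j(v)})}{|J_{j(v)}|},\qquad\phi^T(v)\le C_\epsilon+3\epsilon\lambda(v),
$$
with $C_\epsilon$ independent of $T$. Fatou's lemma, applied to the difference between the two sides of the first inequality, yields
$$
\limsup_n\int\phi_n\,dv\le\int_0^{\bar v}\phi^T\,dv+3\epsilon|\zeta|.
$$
Let $T\to\infty$, using Lemma A.4 and dominated convergence. Then let $\epsilon\to0$. ∎

**Remark 4.2.** The appearance of the Airy function for a path pressed against a curved wall is known. See Groeneboom (1989) and Ferrari and Spohn (2005) for Brownian motion, and Ioffe, Shlosman and Velenik (2015) for random walks. The block method follows Mogul'skii (1974). Theorem 3 identifies the resulting term in Sanov's theorem without any differentiability of $G$. It also shows that the singular part of the multiplier measure $\xi$ contributes nothing at this order.

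## 5 Discussion

### 5.1 Theorem 2

The gap between the two bounds cannot be closed using the order of the bias alone. For one nondegenerate inequality, $\beta_n\asymp1/n$ both when $\int f\,dQ=0$ and when $\int f\,dQ>0$. In the first case $\Delta_n\to\log2$. In the second, $\Delta_n=\frac12\log n+O(1)$. So each bound is attained. Corollary 1 shows that the gap disappears at every polynomial order. In this respect Theorem 2 resembles the link between Gaussian small ball probabilities and metric entropy found by Kuelbs and Li (1993).

The theorem also bears on the statistical validation of the SAA. The difference $n^{-1}\sum_ie^{y_0(X_i)}-V_n$ is nonnegative and has mean $\beta_n$. Hence $V_n\to e^{-I}$ in mean exactly when the Sanov property holds. The difference is $o(n^{-1/2})$ in mean exactly when $\Delta_n=o(\sqrt n)$. In that case $\sqrt n(V_n-e^{-I})$ is asymptotically centered normal with variance $\operatorname{Var}_Q(e^{y_0})$.

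The Sanov property is not automatic. The following model satisfies Assumptions 1–3 of Tabri (2021), so the Sanov property stated there needs a further hypothesis.

**Example 1.** Let $\omega=(Z,W)$, where $Z$ is uniform on $[0,1)$ and $W$ is an independent fair sign. Let $B$ range over unions of $j$ dyadic intervals of length $2^{-j}$, for $j\ge1$, and put
$$
f_B=\tfrac23\big(W+\tfrac12\,1[Z\in B]\big).
$$
The family is bounded, it is precompact in $L_1(Q)$, and it is at most $-1/3$ on $\{W=-1\}$. Every finite sample is covered by some $B$, so $A_n$ requires the sample mean of $W$ to be at most $-1/2$. But $|B|\le1/2$, so tilting the mean of $W$ to $-1/4$ already gives a member of $\mathcal M$. Thus $\Delta_n\asymp n$, and the SAA is inconsistent.

### 5.2 Orders of the Remainder

Theorem 2 reduces the remainder to $r_n$, which empirical process methods can estimate. The next two results are proved in Appendix B.

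**Proposition 1.** *Suppose that Assumption 1 holds. Suppose also that, for some $A,\nu>0$, the $\epsilon$-covering numbers of $\{f_\gamma\}$ in $L_2(R)$ are at most $A\epsilon^{-\nu}$ for all $\epsilon\in(0,1)$ and all distributions $R$. Then*
$$
\Delta_n=O\big(n^{\nu/(2\nu+2)}\big),\qquad\beta_n=O\big(n^{-(\nu+2)/(2\nu+2)}\big).
$$

The exponent for $\beta_n$ is familiar from boosting (Blanchard, Lugosi and Vayatis 2003). The new conclusion is the bound on $\Delta_n$, whose exponent is always below $1/2$. Stochastic dominance has $\nu=2$, and Theorem 3 shows that the bound is then attained.

The bound also sharpens the Gibbs conditioning principle. Given $A_n$, the sample has density at most $e^{\Delta_n}$ with respect to $P^n$. As in Csiszár (1984), its first $j$ coordinates therefore have relative entropy at most $\Delta_n/\lfloor n/j\rfloor$ with respect to $P^j$. Under Proposition 1, they are asymptotically independent draws from the $I$-projection whenever $j=o(n^{(\nu+2)/(2\nu+2)})$.

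The second result concerns restricted multivariate dominance of the uniform distribution. A set $U\subset[0,1]^d$ is an upper set if it is closed under coordinatewise increase. Let $|U|$ be its volume, and let $\Sigma(x)=x_1+\dots+x_d$.

**Proposition 2.** *Let $d\ge2$ and $0<a<a'<d$. Let $Q$ have Lebesgue density proportional to $e^{-z}$ on $[0,1]^d$, where $z=\min\{\max\{\Sigma,a\},a'\}$. Let $f_U=|U|-1_U$, where $U$ ranges over closed upper sets with $\{\Sigma\ge a'\}\subset U\subset\{\Sigma\ge a\}$. Then*
$$
\Delta_n\asymp n\beta_n\asymp\begin{cases}n^{1/2}(\log n)^{3/4},&d=2,\\ n^{1-1/d},&d\ge3.\end{cases}
$$

### 5.3 Verification of Assumptions

Part (ii) of Assumption 1 holds with $k=1$ if all moment functions are below a common negative number on a set of positive probability. In Theorem 3 this is so when $G(0)>0$. If the limit there is positive, it then follows that $\beta_n\asymp n^{-2/3}$.

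Part (ii) also holds if some $Q$-density satisfies the inequalities with uniform slack and makes the class Glivenko–Cantelli. A large sample from that density is then strictly feasible with positive probability.

Every subfamily inherits the same $(k,s,q)$. The constants in Theorem 2 are therefore uniform over all discretizations of $\Gamma$. We do not treat unbounded moment functions or moment equalities.

## 6 Random Interval Example

Tabri (2021) projects the Kumaraswamy distribution, with density $3(1-x)^2$, onto the inequalities generated by a random interval. With the capacity functional as given there, these reduce to $P([0,x])\le2x$ for $x\le1/2$. After the quantile transformation, Theorem 3 applies with $\bar\gamma=7/8$ and $G(\gamma)=2-2(1-\gamma)^{1/3}$.

In the original coordinate the projection is
$$
p_Q(x)=\frac2{3(1-x)^2}\quad(x\le\tfrac14),\qquad p_Q(x)=\frac{32}{27}\quad(x>\tfrac14).
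$$
Indeed, this density is feasible and nondecreasing, and it increases only where the inequalities bind. Integration gives $I=1+\log(3/8)=0.01917\ldots$. The dual value is thus $8/(3e)=0.9810\ldots$, against the value $0.9826$ reported there for the finest grid.

On $[0,1/4]$ we have $v=2x$ and $\lambda=1/(1-x)$. Hence $\int\lambda^{2/3}dv=6\big(1-(3/4)^{1/3}\big)$, and
$$
\log Q^n(A_n)=-(0.01917\ldots)\,n-\big(1.018\ldots+o(1)\big)\,n^{1/3}.
$$
Of the two explicit terms, the second is the larger until $n$ is nearly $390$.

## Appendix A: Intermediate Technical Results

The first lemma is standard duality (see Csiszár 1984). We include it in the form used above.

**Lemma A.1.** *Under Assumption 1, the $I$-projection has density $p_Q=e^{y_0+I}$, where $y_0$ is an almost sure limit of elements of $\mathcal D_{L-1}$. Moreover $Py_0=0$ and $e^{-I}=\inf_{y\in\mathcal D}\int e^ydQ$.*

*Proof.* If $y\in\mathcal D$ has total weight $\alpha$, then $(\int e^ydQ)^k\ge qe^{ks\alpha}$. This exceeds $1$ when $\alpha>L-1$, so the infimum may be restricted to $\mathcal D_{L-1}$. On that uniformly bounded convex set the objective is strongly convex in $L_2(Q)$. A minimizing sequence therefore converges in $L_2(Q)$, and along a subsequence almost surely, to some $y_0$.

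For $t\ge0$ and $y\in\mathcal D$, the functions $ty_0$ and $y_0+ty$ are bounded limits of elements of $\mathcal D$. They cannot have a smaller objective than $y_0$. Differentiating gives $\int y_0e^{y_0}dQ=0$ and $\int ye^{y_0}dQ\ge0$.

Thus $p_Q=e^{y_0}/\int e^{y_0}dQ$ lies in $\mathcal M$ and has relative entropy $-\log\int e^{y_0}dQ$. For any $p\in\mathcal M$,
$$
\int p\log p\,dQ\ge\int p\log p_Q\,dQ\ge-\log\int e^{y_0}dQ .\qquad∎
$$

**Lemma A.2.** *Let $\Pi^{(0)},\dots,\Pi^{(J)}$ be independent Poisson processes with intensities $\lambda_jP$. Suppose that $\lambda_0>0$ is constant and that $\lambda_1,\dots,\lambda_J$ are bounded functions with $\lambda_j\ge\lambda_0$. For $j\ge1$, let $\chi_j(x,t)$ be bounded and measurable, and continuous and nondecreasing in $t\in[-2b,2b]$. Put $\bar\chi=\sum_{j\ge1}\lambda_j\chi_j/\lambda_0$. Then, for every continuous function $A$ on $\Theta$,*
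$$
\mathbb E\sup_{u\in\Theta}\Big\{A(u)+\sum_{j\ge1}\sum_{x\in\Pi^{(j)}}\chi_j(x,u(x))\Big\}\le\mathbb E\sup_{u\in\Theta}\Big\{A(u)+\sum_{x\in\Pi^{(0)}}\bar\chi(x,u(x))\Big\}.
$$

*Proof.* Condition on the superposition of $\Pi^{(1)},\dots,\Pi^{(J)}$. Its points carry independent labels. The point $x$ has label $j\ge1$ with probability $\pi_j=\lambda_j(x)/\sum_{i\ge1}\lambda_i(x)$. Define $\pi_0$ by the same formula.

One point at a time, replace the term at $x$ by $\bar\chi(x,u(x))$ with probability $\pi_0$, and by $0$ otherwise. After all replacements, the retained points form a copy of $\Pi^{(0)}$. It suffices to show that one replacement does not decrease the expected supremum.

Condition on all other terms and absorb them into $A$. Given any $u_1,\dots,u_J\in\Theta$, let $u_*$ be one of them with the largest value at $x$. Monotonicity and $\pi_j\ge\pi_0$ give
$$
\sum_{j\ge1}\pi_j\big[A(u_j)+\chi_j(x,u_j(x))\big]\le(1-\pi_0)\sup A+\pi_0\big[A(u_*)+\bar\chi(x,u_*(x))\big].
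$$
Taking suprema over $u_1,\dots,u_J$ completes the proof. ∎

**Lemma A.3.** *Let $\varphi\ge0$ satisfy $\varphi(0)=0$, with $\varphi(n)/n$ nonincreasing. Then, for an absolute constant $C$,*
$$
\varphi(n)\le C\,\mathbb E\varphi(N_n),\qquad\mathbb E\varphi(N_{2n})\le2\varphi(n)+C\varphi(1).
$$

*Proof.* We have $\mathbb E\varphi(N_n)\ge n^{-1}\varphi(n)\,\mathbb E[N_n;N_n\le n]=\varphi(n)\Pr(N_n\le n-1)$, and the last probability is bounded away from zero. Also $\mathbb E\varphi(N_{2n})\le2\varphi(n)+n\varphi(1)\Pr(N_{2n}<n)$, and the last probability is exponentially small. ∎

**Lemma A.4.** *For $\lambda\ge0$ and $x>0$, let*
$$
K_T^\lambda\phi(x)=\mathbb E\Big[e^{-\lambda\int_0^T(x+W_t)dt}\phi(x+W_T);\ x+W>0\text{ on }[0,T]\Big].
$$
*Let $H\subset(0,\infty)$ be a nondegenerate compact interval. As $T\to\infty$, both $-T^{-1}\log\sup_xK_T^\lambda1(x)$ and $-T^{-1}\log\inf_{x\in H}K_T^\lambda1_H(x)$ converge to $\mathfrak a\lambda^{2/3}$.*

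*Proof.* Let $\lambda>0$. By the Feynman–Kac formula, $K^\lambda$ is the self-adjoint semigroup on $L_2(0,\infty)$ generated by $\frac12\partial_x^2-\lambda x$ with a Dirichlet condition. The top eigenvalue of the generator is $-\mathfrak a\lambda^{2/3}$. Its normalized eigenfunction $\phi_1$ is positive and proportional to $\operatorname{Ai}((2\lambda)^{1/3}x+a_1)$.

Since $K_1^\lambda1(x)\le Ce^{-\lambda x}$, this function lies in $L_2$. The operator $K_1^\lambda$ maps $L_2$ boundedly into $L_\infty$, because its kernel is dominated by the heat kernel. Hence $\sup_xK_T^\lambda1(x)\le Ce^{-\mathfrak a\lambda^{2/3}T}$.

The kernel of $K_1^\lambda$ is at least some $c>0$ on $H\times H$. For $x\in H$, the spectral theorem then gives
$$
K_T^\lambda1_H(x)\ge c\,\langle1_H,K_{T-1}^\lambda1_H\rangle\ge c\,\langle1_H,\phi_1\rangle^2e^{-\mathfrak a\lambda^{2/3}T}.
$$
The two estimates prove both limits. The case $\lambda=0$ follows by monotonicity in $\lambda$. ∎

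## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Put $\alpha=2\nu/(\nu+2)<2$. By the convex hull bound of van der Vaart and Wellner (1996, Theorem 2.6.9), the class (4.9) has metric entropy at most $C\epsilon^{-\alpha}$ in every $L_2(R)$.

Let $\chi(g)=g-g^2/2$. Since $Pg\le0$,
$$
\sum_i(g-g^2)(X_i)\le\sum_i\big[\chi(g(X_i))-P\chi(g)\big]-\frac12\sum_i\big[g(X_i)^2+Pg^2\big].
$$
Symmetrization with independent signs $\varepsilon_i$, followed by the contraction principle, gives
$$
nr_n\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_i\Big[(1+b)\varepsilon_ig(X_i)-\frac12g(X_i)^2\Big].
$$
Let $Z$ be the supremum of $(1+b)\sum_i\varepsilon_ig(X_i)$ over those $g$ with $\sum_ig(X_i)^2\le n\delta^2$. Because $\mathcal G$ is star-shaped about $0$, the last displayed supremum is at most $Z+Z^2/(2n\delta^2)$.

Dudley's entropy bound gives $(\mathbb EZ^2)^{1/2}\le C\sqrt n\,\delta^{1-\alpha/2}$. The choice $\delta=n^{-1/(2+\alpha)}$ yields $nr_n\le Cn^{\nu/(2\nu+2)}$. Corollary 1 completes the proof. ∎

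**Proof of Proposition 2.** Each closed upper set is a decreasing limit of finite unions of dyadic upper orthants, so the family reduces to a countable one. Part (ii) of Assumption 1 holds with $k=1$ on $\{\Sigma\ge a'\}$. Enlarge $L$ so that $L\ge a'-a$.

Call a function *admissible* if it is nondecreasing and upper semicontinuous, equals $a$ on $\{\Sigma<a\}$, and equals $a'$ on $\{\Sigma\ge a'\}$. Integrating over level sets shows that an admissible function, centered at its Lebesgue mean, is a uniform limit of elements of $\mathcal D_L$. The function $z$ is admissible. Gibbs' inequality then shows that $P$ is the uniform distribution and $y_0=z-Pz$.

For uniform points, let $D_d(n)=\mathbb E\sup_U\big(n|U|-\#\{i:X_i\in U\}\big)$, with the supremum over closed upper sets. Complementation and reflection show that this has the same order as the two-sided discrepancy. We use the following known orders:

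- $D_2(n)\asymp n^{1/2}(\log n)^{3/4}$ (Shor 1986, Leighton and Shor 1989);
- $D_d(n)\asymp n^{1-1/d}$ for $d\ge3$ (Dudley 1982, Karp, Luby and Marchetti-Spaccamela 1984).

Since $Py_0=0$, we have $nr_n\le\mathbb ES_n\le LD_d(n)$.

For the reverse inequality, cut the cube into half-open cells of side $\delta\asymp n^{-2/(3d)}$. In each cell $c$ choose a relatively closed upper subset $U_c$. For $x$ in cell $c$ with $a\le\Sigma(x)<a'$, let $\tilde z(x)$ be
$$
\delta\Big(\sum_j\lfloor x_j/\delta\rfloor+1[x\in U_c]\Big),
$$
truncated to $[a,a']$. Elsewhere let $\tilde z=z$. For every choice of the sets $U_c$, the function $\tilde z$ is admissible and $|\tilde z-z|\le d\delta$. So $g=(z-\tilde z)-P(z-\tilde z)$ may be used in (4.1), and $\sum_ig(X_i)^2\le Cn\delta^2$.

A positive fraction of the cells lie in $\{a\le\Sigma<a'\}$ and are unaffected by truncation. In each of these, choose $U_c$ to nearly maximize $n|U_c|-\#\{i:X_i\in U_c\}$. In the others take $U_c$ empty. Then $\sum_ig(X_i)$ is $\delta$ times the sum of these discrepancies, plus a term of mean zero.

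The count in a cell has mean $n\delta^d\asymp n^{1/3}$, and its standard deviation is $o(D_d(n\delta^d))$. Conditioning on this count shows that each discrepancy has mean at least a constant times $D_d(n\delta^d)$. Consequently,
$$
nr_n\ge C^{-1}\delta^{1-d}D_d(n\delta^d)-Cn\delta^2 .
$$
The first term has order $D_d(n)$, and the second is of smaller order. Thus $nr_n\asymp D_d(n)$, and Corollary 1 applies. ∎
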